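# Certified Similarity: Count-Min Is Optimal Among Streaming Sketches That Never Underestimate Jaccard Similarity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Count-Min version of SimiSketch never underestimates the Jaccard similarity of two streaming multisets, whichever hash functions are drawn. Its output is therefore a certificate, and a pair that it declares dissimilar can be discarded without risk. We ask whether another sketch can certify more with the same memory, and show that none can, up to constant factors.

For multisets of size at most $N$, consider a one-pass filter that always keeps pairs of similarity at least $1-\delta$ and usually rejects pairs of similarity at most $1/2$. We prove that its optimal size is $\Theta(\delta^2N\log(1/\delta))$ bits, attained by Count-Min. The previous lower bound, $\Omega(\delta^2N)$, is tight for sets held in memory, so the logarithm is a cost of streaming. We also prove that one Count-Min row is optimal among linear sketches with equally many counters on every individual pair, up to a constant factor and a random renaming of the items.

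## 1 INTRODUCTION

### 1.1 Background and Motivation

Similarity sketches are often used to prune pairs before an exact comparison. In that role, an overestimate wastes one comparison, while an underestimate loses an answer. MinHash [4] and $\ell_1$ sketches [11] can err in both directions.

Dong et al. [6] introduce SimiSketch for multisets whose items arrive one at a time. Their first construction, the *CM version*, hashes each multiset into Count-Min counters [5] and reports the Jaccard similarity of the counter arrays. They show that this is always an overestimate, and then turn to estimators that trade this property for accuracy. We keep the property and ask:

> Among all streaming sketches that never underestimate multiset Jaccard similarity, is any better than the CM version?

Two kinds of improvement look possible. Other linear measurements might certify more per counter. The counters might also be wider than necessary. For a set held in memory, they can be rounded to $O(1)$ bits each on average with only a constant-factor loss in the certificate. A nonlinear streaming algorithm, perhaps with adaptive counters as in SALSA [1], might achieve the same saving.

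### 1.2 Our Proposed Solution

We rule out both improvements. Write $d=1-J$ for Jaccard distance. A *$\delta$-filter* never rejects a pair with $d\le\delta$, and rejects each pair with $d\ge 1/2$ with probability at least $2/3$.

**Optimality in bits (Theorem 4.1).** For $N^{-1/2}\le\delta\le\delta_0$, a one-pass $\delta$-filter for multisets of size at most $N$ needs
$$\Theta\big(\delta^2N\log(1/\delta)\big)\text{ bits}.$$
The lower bound applies to arbitrary algorithms on insertion-only streams, even if the second multiset is known exactly.

**Optimality on each pair (Theorem 3.2).** Fix two multisets and rename the items at random. Any linear sketch with $k$ real counters certifies, in expectation, at most a constant times the distance certified by one Count-Min row of length $k$. This agrees with the experiment in [6], where splitting a fixed memory into more rows made the CM version worse.

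The main step is Theorem 3.10. For any algorithm with $m$ bits, a random stream of about $N$ items leads to the same state as some stream that is, on average, within
$$O\Big(\sqrt{Nm/\log(N/m)}\Big)$$
items of an independent random multiset. Concentration of measure alone gives $O(\sqrt{Nm})$.

Section 2 gives the model, earlier work and tools. Sections 3.1–3.3 treat Count-Min, linear sketches and general algorithms in turn. Section 4 derives the space bound and compares it with earlier ones.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Problem Statement

We identify multisets over $[n]$ with their multiplicity vectors $a,b$, and write $|a|=\|a\|_1$. Their similarity is $J=\sum_i\min(a_i,b_i)/\sum_i\max(a_i,b_i)$. With $S=|a|+|b|$ and $D=\|a-b\|_1$,
$$d(a,b)=\frac{2D}{S+D},\qquad \frac DS\le d(a,b)\le\frac{2D}{S},\qquad d(a,b)\le \frac{D}{|b|}. \tag{1}$$

An *$m$-bit streaming algorithm* is, for each value of a random seed, an automaton with at most $2^m$ states that reads items one at a time. The seed is not charged to memory. A filter's promise not to reject close pairs must hold for every seed and every arrival order.

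In our lower bounds, the decoder receives the seed, the sketch of $a$, and all of $b$. In our upper bounds it needs only the two sketches. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.2 Existing Solutions

*2.2.1 Distance-sensitive filters.* The closest work is by Goswami, Pagh, Silvestri and Sivertsen [8]. They study filters that always accept at Hamming distance $r$ and usually reject at distance $cr$. For one stored vector, $c\ge2$ and constant error, their upper and lower bounds are of order $r/c$ bits. For sets of size $\Theta(N)$, this gives $\Theta(\delta^2N)$ in our notation. Their signatures are rounded hashed counters computed from the complete vector.

*2.2.2 One-sided frequency estimation.* Indyk, Narayanan and Woodruff [10] study sketches that never overestimate, or never underestimate, individual frequencies. A distance certificate need not estimate any frequency.

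*2.2.3 Lower bounds for counters.* Wang [15] proves that deterministically approximating $k$ counts needs $\Omega(k\log(N/k))$ bits. That problem prescribes the counts and demands accuracy on every stream. A filter may choose its own statistics and may fail to reject on a constant fraction of inputs. Braverman, Garg and Woodruff [2] and Braverman and Zamir [3] gain logarithmic factors in other streaming problems by adding up information over time scales. We borrow that idea in Lemma 3.7.

### 2.3 Probabilistic Tools

Let $W(Y,Z)$ be the infimum of $\mathbb E\|Y-Z\|_1$ over all couplings of the two laws. For a vector $z\ge0$, let $\mathrm{Poi}(z)$ have independent Poisson coordinates with means $z_i$. Then
$$W(\mathrm{Ber}(p),\mathrm{Poi}(p))\le p^2,\qquad W(\mathrm{Poi}(z),\mathrm{Poi}(z'))=\|z-z'\|_1. \tag{2}$$

*2.3.1 Sequential coupling (Marton [13]).* Let $(Z_\alpha)$ be a finite adapted sequence, and let $(\pi_\alpha)$ be fixed laws. Coupling optimally at each step gives independent variables $Z^*_\alpha\sim\pi_\alpha$ with
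$$\mathbb E\sum_\alpha|Z_\alpha-Z^*_\alpha|\le\sum_\alpha\mathbb E\,W\big(\mathrm{Law}(Z_\alpha\mid\text{past}),\pi_\alpha\big).$$

*2.3.2 Suprema ([14], Chapters 7 and 8).* Sudakov's inequality says that $K$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $\varepsilon$ have expected maximum $\gtrsim\varepsilon\sqrt{\ln K}$.

Let $\mathcal G$ be a class of $\pm1$-valued functions of VC dimension at most $k$, and let $\epsilon_i$ be independent random signs. Dudley's integral and the VC covering bound give, for all points $z_i$ and weights $y_i$,
$$\mathbb E\max_{g\in\mathcal G}\sum_i\epsilon_iy_ig(z_i)\lesssim\sqrt k\,\|y\|_2. \tag{3}$$

*2.3.3 Hardy's inequality [9].* For $u_t\ge0$, we have $\sum_v\big(v^{-1}\sum_{t\le v}u_t\big)^2\le4\sum_tu_t^2$.

## 3 THE OPTIMALITY OF COUNT-MIN

### 3.1 Simple case #1: One Count-Min Row

Let $H$ be the $k\times n$ matrix that sends each item to an independent uniform counter. The CM version with one row reports the distance $d_{\rm CM}=d(Ha,Hb)$. Hashing preserves the sizes and cannot increase $\|a-b\|_1$, so $d_{\rm CM}\le d(a,b)$.

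For $x\in\mathbb R^n$, let $x_{\rm head}$ consist of the $k$ entries of largest magnitude, and let $x_{\rm tail}=x-x_{\rm head}$. Define
$$\Phi_k(x)=\Big|\sum_ix_i\Big|+\|x_{\rm head}\|_1+\sqrt k\,\|x_{\rm tail}\|_2 .$$

**Lemma 3.1.** *For $k\ge2$, both $\mathbb E\|Hx\|_1$ and $(\mathbb E\|Hx\|_1^2)^{1/2}$ are $\asymp\Phi_k(x)$. Hence $\mathbb E\,d_{\rm CM}\asymp\Phi_k(a-b)/S$.*

*Proof.* For the upper bound, $\|\mathbb EHx\|_1=|\sum_ix_i|$. After centering, the head contributes at most $2\|x_{\rm head}\|_1$. The tail satisfies
$$\mathbb E\|(H-\mathbb EH)x_{\rm tail}\|_1^2\le k\,\mathbb E\|(H-\mathbb EH)x_{\rm tail}\|_2^2\le k\|x_{\rm tail}\|_2^2 .$$

For the lower bound, $\|Hx\|_1\ge|\sum_ix_i|$ always holds. With an independent copy $H'$,
$$\mathbb E\|Hx\|_1\ge\tfrac12\mathbb E\|Hx-H'x\|_1=\tfrac k2\,\mathbb E\Big|\sum_ix_i\eta_i\Big| .$$
Here the $\eta_i\in\{0,\pm1\}$ are independent and symmetric. Each is nonzero with probability $\rho=\frac2k(1-\frac1k)\in[\frac1k,\frac12]$. By Jensen's inequality, dropping terms cannot increase the last expectation.

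Keep only the head, and count the outcomes with exactly one nonzero $\eta_i$. This bounds the expectation below by $\rho(1-\rho)^{k-1}\|x_{\rm head}\|_1\ge e^{-4}\|x_{\rm head}\|_1/k$.

Now keep only the tail, whose sum $Z$ has variance $\sigma^2=\rho\|x_{\rm tail}\|_2^2$. If $\sigma\ge\|x_{\rm tail}\|_\infty$, then $\mathbb EZ^4\le4\sigma^4$, and Hölder's inequality gives $\mathbb E|Z|\ge\sigma/2$. Otherwise $\sqrt k\|x_{\rm tail}\|_2\le k\sigma\le\|x_{\rm head}\|_1$, and the head bound suffices. The last claim follows from (1). □

### 3.2 Simple case #2: All Linear Sketches

A *linear certifier* consists of a random matrix $M\in\mathbb R^{k\times n}$ and a decoder whose output satisfies $\hat d(M,Ma,b)\le d(a,b)$ for every $M$ and all $a,b\in\mathbb R^n_{\ge0}$. We allow real weights here because one unrestricted real counter can encode an entire integer vector.

**Theorem 3.2.** *Let $k\ge2$, and let $a-b$ have at most $n/2$ nonzero entries. Apply a uniformly random permutation $\pi$ of $[n]$ to both vectors. On the resulting pair, every linear certifier with $k$ counters satisfies $\mathbb E\,\hat d\lesssim\mathbb E\,d_{\rm CM}(a,b)$.*

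*Proof.* Fix $M$, append an all-ones row, and let $\mathcal R$ be the row space. Put $x=a-b$ and
$$D^*=\min\{\|a'-b\|_1:\ a'\ge0,\ Ma'=Ma\}.$$
The decoder cannot distinguish $a$ from a minimizer $a'$, and $|a'|=|a|$. Thus $\hat d\le2D^*/S$.

Write $\bar f_i=\max(f_i,-1)$. The infimum of $|u-b_i|-f_iu$ over $u\ge0$ is $-\bar f_ib_i$ if $f_i\le1$, and $-\infty$ otherwise. Linear programming duality gives
$$D^*=\max_{f\in\mathcal R,\ f\le1}\big(\langle f,a\rangle-\langle\bar f,b\rangle\big)\le\sup_{f\in\mathcal R,\ f\le1}\langle\bar f,x\rangle .$$
For such $f$ we have $\bar f=\frac12\int_{-1}^1\mathrm{sign}(f-t\mathbf 1)\,dt$, where $\mathrm{sign}(0)=1$. Therefore $D^*\le\max_{g\in\mathcal G}\langle g,x\rangle$ for the class $\mathcal G=\{\mathrm{sign}(f):f\in\mathcal R\}$, which has VC dimension at most $k+1$.

We apply this bound to the permuted pair. Give each $i$ in $I=\operatorname{supp}x$ its own partner $i'\notin I$. Conditionally on $\pi|_I$, all the $\pi(i')$ have the same law. So Jensen's inequality gives
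$$\mathbb E\max_g\sum_{i\in I}x_ig(\pi(i))\le\Big|\sum_ix_i\Big|+\mathbb E\max_g\sum_{i\in I}x_i\big(g(\pi(i))-g(\pi(i'))\big).$$
Swapping $\pi(i)$ with $\pi(i')$ preserves the law of $\pi$. The last term is therefore at most $2\,\mathbb E\max_g\sum_i\epsilon_ix_ig(\pi(i))$. Bounding the head by its $\ell_1$ norm and the tail by (3) gives $\mathbb ED^*\lesssim\Phi_k(x)$. Lemma 3.1 completes the proof. □

### 3.3 General case: All Streaming Algorithms

Fix an automaton with at most $2^m$ states, where $m\ge1$ is an integer. Let $n\ge N\ge3^{16}m$ and $q=1/n$.

Our random stream has $N$ *slots*. Each item appears in each slot independently with probability $q$, and a slot lists its items in increasing order. Let $\mathcal C$ be the set of multiplicity vectors of all streams that reach the same final state as this random stream. Let $b$ be the vector of an independent random stream. We will bound the $\ell_1$ distance $\operatorname{dist}(b,\mathcal C)$.

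**Rationale.** We cut the stream into many short *reserve blocks* and one long *main block*. Conditioning on the states between blocks gives the main block a drift of size up to about $\sqrt{Nm}$. We cancel this drift by altering the reserve blocks without altering those states. Cancellation fails only in directions that the algorithm has recorded very precisely. Such precision costs about $\log(N/m)$ bits per direction, so there are few of these directions.

#### 3.3.1 Blocks

A block of $t$ slots is a bit array $\xi$ indexed by $\alpha\in[t]\times[n]$ and read in lexicographic order. Its *count vector* is its sum over the slots. Let $\nu_t$ be the law with independent $\mathrm{Ber}(q)$ bits.

For any law $P$ on blocks, let $p_\alpha=P(\xi_\alpha=1\mid\text{earlier bits})$. The chain rule gives $\mathrm{KL}(P\|\nu_t)=\mathbb E\sum_\alpha\mathrm{kl}(p_\alpha)$, where
$$\mathrm{kl}(p)=\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\ge p\ln\frac pq-p+q\ge\frac{(p-q)^2}{2\max(p,q)}.$$
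Split $p-q=p^\circ+p^\bullet$, with $p^\circ=(p-q)\mathbb 1\{p\le2q\}$. For $0<\kappa\le1$, the last display implies
$$(p^\circ)^2\le4q\,\mathrm{kl}(p),\qquad 0\le p^\bullet\le4\,\mathrm{kl}(p), \tag{4}$$
$$p^2\le2q^2+4\,\mathrm{kl}(p),\qquad (p-(1+\kappa)q)_+\le4\,\mathrm{kl}(p)/\kappa. \tag{5}$$
Suppose that the expected sum of $\mathrm{kl}(p_\alpha)$ over some $t$ slots is at most $K$. Then (4) and Cauchy–Schwarz give, over those slots,
$$\mathbb E\sum_\alpha|p_\alpha-q|\le2\sqrt{tK}+4K. \tag{6}$$

**Lemma 3.3.** *Let $(\mathcal A_j)$ be a filtration. For $j\in[T]$ and $\alpha\in[\ell]\times[n]$, let $p_{j,\alpha}\in[0,1]$ be $\mathcal A_j$-measurable, with $\mathbb E\sum_{j,\alpha}\mathrm{kl}(p_{j,\alpha})\le K$. Then*
$$\sum_\alpha\mathbb E\Big|\sum_j\big(p_{j,\alpha}-\mathbb E[p_{j,\alpha}\mid\mathcal A_{j-1}]\big)\Big|\le2\sqrt{\ell K}+8K .$$

*Proof.* By (4), the $\bullet$ parts contribute at most $8K$. The centered $\circ$ parts are martingale differences in $j$. They contribute at most $\sum_\alpha\big(4q\sum_j\mathbb E\,\mathrm{kl}(p_{j,\alpha})\big)^{1/2}\le2\sqrt{\ell K}$. □

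The next lemma averages the drifts of independent processes, in the spirit of [7].

**Lemma 3.4.** *Let $y$ be the total count vector of $T$ independent blocks of $\ell$ slots with laws $Q_j$, and let $K=\sum_j\mathrm{KL}(Q_j\|\nu_\ell)$. Then*
$$W(y,\mathrm{Poi}(\mathbb Ey))\le2\sqrt{\ell K}+12K+2T\ell q .$$

*Proof.* Reveal bit $\alpha$ of all blocks at once. Given the past, their sum is a sum of independent $\mathrm{Ber}(p_{j,\alpha})$ variables. By (2), its distance from $\mathrm{Poi}(\sum_j\mathbb Ep_{j,\alpha})$ is at most
$$\sum_jp_{j,\alpha}^2+\Big|\sum_j(p_{j,\alpha}-\mathbb Ep_{j,\alpha})\Big|.$$
Apply sequential coupling, (5) and Lemma 3.3. □

For a nonempty finite set $\mathcal E\subset[-1,1]^n$, let $g(\mathcal E)=\mathbb E\max_{f\in\mathcal E}\langle f,\gamma\rangle$, where the $\gamma_i$ are independent centered Gaussians of variance $q(1-q)$. The following lemma is the standard Lindeberg argument with a smoothed maximum [16].

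**Lemma 3.5.** *If $y$ is the count vector of a block with law $\nu_t$, and $h\ge\max(1,\ln|\mathcal E|)$, then*
$$\Big|t^{-1/2}\,\mathbb E\max_{f\in\mathcal E}\langle f,y-\mathbb Ey\rangle-g(\mathcal E)\Big|\lesssim h^{2/3}t^{-1/6}.$$

*Proof.* The function $z\mapsto\theta^{-1}\ln\sum_fe^{\theta\langle f,z\rangle}$ is within $h/\theta$ of the maximum. Its third derivative in each coordinate is at most $8\theta^2$ in magnitude. Replace the $tn$ variables $(\xi_\alpha-q)/\sqrt t$ one at a time by Gaussians with the same mean and variance. Each replacement changes the expectation by $O(\theta^2qt^{-3/2})$. The total error is $O(h/\theta+\theta^2/\sqrt t)$. Take $\theta=(h\sqrt t)^{1/3}$. □

#### 3.3.2 Cutting the stream

Set
$$r=\lfloor(N/m)^{1/16}\rfloor,\qquad L=\ln r,\qquad T=r^7,\qquad \ell=mr^7,\qquad s=N-T\ell,$$
$$\kappa=T\ell/s,\qquad\beta=r^{-2},\qquad\Delta=\sqrt{Nm/L}.$$
Then $L\ge1$, $s\asymp N\asymp mr^{16}$ and $r^{-2}\lesssim\kappa\le1$. Our target is $O(\Delta)$. Errors of order $mr^7$ are affordable because $\Delta\asymp mr^8/\sqrt L$.

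The first $T\ell$ slots form $T$ reserve blocks, with count vectors $y_j$. The last $s$ slots form the main block, with count vector $x$. Let $\tau=(\tau_0,\dots,\tau_T)$ list the initial state and the states after the reserve blocks. Let $\omega$ be the final state.

Given $(\tau,\omega)$, the blocks are independent. Reserve block $j$ has law $P_j$, which is $\nu_\ell$ conditioned on leading from $\tau_{j-1}$ to $\tau_j$. The main block has the corresponding law $P_0$. **Any choice of blocks from the supports of these laws ends in state $\omega$.** Since a state has entropy at most $m$,
$$\mathbb E\,\mathrm{KL}(P_j\|\nu_\ell)\le m,\qquad\mathbb E[\mathrm{KL}(P_0\|\nu_s)\mid\tau]\le m. \tag{7}$$

From now on, $p_{j,\alpha}$ and $p_\alpha$ denote the conditional bit probabilities under $P_j$ and $P_0$. Define
$$\mu=\sum_{j=1}^T\mathbb E_{P_j}y_j,\qquad w_i=\sum_{t\le s}(p_{(t,i)}-q),\qquad z_i=\sum_{t\le s}\big((1+\kappa)q-p_{(t,i)}\big)_+ .$$
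Thus $\mu$ is the mean of the reserve, $w$ is the drift of the main block, and $z$ is the mean that the reserve needs in order to cancel the drift. Split $w=w^\circ+w^\bullet$ term by term. By (4), (7) and Cauchy–Schwarz,
$$\mathbb E[\|w^\bullet\|_1\mid\tau]\le4m,\qquad\mathbb E[n\|w^\circ\|_2^2\mid\tau]\le4sm. \tag{8}$$

**Lemma 3.6.**

*(a) $\mathbb E\|z-(\mu-w^\circ)\|_1\lesssim mr^7$.*

*(b) Given $(\tau,\omega)$, draw the main block from $P_0$ and then draw $Z\sim\mathrm{Poi}(z)$. The average of $W(x+Z,b)$ over $(\tau,\omega)$ is $O(mr^2)$.*

*Proof.* (a) We have $z=T\ell q\mathbf 1-w+e$, where $e_i=\sum_t(p_{(t,i)}-(1+\kappa)q)_+$. By (5), $\mathbb E\|e\|_1\le4m/\kappa\lesssim mr^2$.

Let $\mathcal A_j$ be generated by the first $j$ blocks. Then $p_{j,\alpha}$ is $\mathcal A_j$-measurable, and $\mathbb E[p_{j,\alpha}\mid\mathcal A_{j-1}]=q$. Also $\mu_i-T\ell q=\mathbb E[\sum_{j,t}(p_{j,(t,i)}-q)\mid\tau]$. Lemma 3.3 with $K=Tm$ therefore gives $\mathbb E\|\mu-T\ell q\mathbf 1\|_1\lesssim mr^7$. Now use (8).

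(b) Generate $Z$ along with the main block, adding a fresh $\mathrm{Poi}\big(((1+\kappa)q-p_\alpha)_+\big)$ variable to bit $\alpha$. This is possible because $p_\alpha$ depends only on earlier bits. Given the past, the sum is within $p_\alpha^2+(p_\alpha-(1+\kappa)q)_+$ of $\mathrm{Poi}((1+\kappa)q)$.

Since $s(1+\kappa)=N$, sequential coupling and (5) put $x+Z$ within $O(mr^2)$ of $\mathrm{Poi}(Nq\mathbf 1)$ on average. By (2), that law is within $Nq\le1$ of $b$. □

#### 3.3.3 Rigid directions

Define
$$\psi_j(f)=\ln\mathbb E_{P_j}e^{\beta\langle f,\,y_j-\mathbb E_{P_j}y_j\rangle}\ge0,\qquad\mathcal F=\Big\{f\in[-1,1]^n:\sum_{j=1}^T\psi_j(f)\le Tm\Big\}.$$
We call $\mathcal F$ the set of *rigid directions*. It is compact, contains $0$, and depends only on $\tau$. The next lemma is the source of the logarithm.

**Lemma 3.7.** *There is a random variable $\Xi=\Xi(\tau)$ with $\mathbb E\,\Xi\lesssim\sqrt{m/L}$ such that $g(\mathcal E)\le\Xi$ for every nonempty $\mathcal E\subseteq\mathcal F$ with $\ln|\mathcal E|\le2mL$.*

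*Proof.* Let $\lambda_t$ be the expected sum of $\mathrm{kl}(p_{j,\alpha})$ over the $t$-th slot from the end of block $j$, averaged over $j$ and $\tau$. By (7), $\sum_t\lambda_t\le m$. Put $B_v=\sum_{t\le v}\sqrt{\lambda_t}$. Hardy's inequality gives $\sum_vB_v^2/v^2\le4m$, while $\sum_{v=mr^6}^{\ell}1/v\ge L$. We can therefore fix $v\in[mr^6,\ell]$ with
$$B_v\le2\sqrt{vm/L}.$$

Fix $\tau$. Choose $j$ uniformly, and draw the first $\ell-v$ slots $U$ of block $j$ from $P_j$. Let $V$ be the count vector of the remaining slots under $P_j(\cdot\mid U)$. Let $V^*$ be the count vector of a block with law $\nu_v$, and put $D_{j,U}=W(V,V^*)$. Use sequential coupling and apply (6) to each slot. Averaging over $\tau$, $j$ and $U$ gives
$$\mathbb ED_{j,U}\le2B_v+4m\lesssim\sqrt{vm/L}. \tag{9}$$

Let $\psi_{j,U}(f)=\ln\mathbb Ee^{\beta\langle f,V-\mathbb EV\rangle}\ge0$. Jensen's inequality gives $\mathbb E_U\psi_{j,U}\le\psi_j$. By Markov's inequality, each $f\in\mathcal E$ belongs to
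$$\mathcal E_{j,U}=\{0\}\cup\{f\in\mathcal E:\psi_{j,U}(f)\le2m\}$$
with probability at least $1/2$ over $(j,U)$. Apply this to the maximizer of $\langle f,\gamma\rangle$ for each $\gamma$. Since the maximum over $\mathcal E_{j,U}$ is nonnegative,
$$g(\mathcal E)\le2\,\mathbb E_{j,U}\,g(\mathcal E_{j,U}).$$

Bounding a maximum by a sum of exponentials gives
$$\mathbb E\max_{f\in\mathcal E_{j,U}}\langle f,V-\mathbb EV\rangle\le\frac{\ln|\mathcal E_{j,U}|+2m}{\beta}\le5mLr^2 .$$
Replacing $V$ by $V^*$ changes the left side by at most $2D_{j,U}$. Lemma 3.5 and $v\ge mr^6$ now give
$$g(\mathcal E_{j,U})\lesssim\frac{mLr^2+D_{j,U}}{\sqrt v}+(mL)^{2/3}v^{-1/6}\lesssim\frac{L\sqrt m}{r}+\frac{D_{j,U}}{\sqrt v}.$$
Take $\Xi$ to be a sufficiently large constant times $L\sqrt m/r+\mathbb E_{j,U}D_{j,U}/\sqrt v$. This does not depend on $\mathcal E$, and (9) bounds its mean. □

**Lemma 3.8.** $\mathbb E\max_{f\in\mathcal F}\langle f,-w^\circ\rangle\lesssim\Delta$.

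*Proof.* Condition on $\tau$ throughout. By Lemma 3.7, it suffices to prove the bound $O(\sqrt s\,\Xi+\Delta)$.

Put $\|f\|=(q\sum_if_i^2)^{1/2}$, which is at most $1$ on $\mathcal F$. By (8),
$$\mathbb E\sup_{\|f\|\le\varepsilon}|\langle f,w^\circ\rangle|\le2\varepsilon\sqrt{sm}. \tag{10}$$
Let $\mathcal E$ be a maximal $L^{-1/2}$-separated subset of $\mathcal F$ in this norm.

Suppose first that $\ln|\mathcal E|>mL$. Apply Lemma 3.7 and Sudakov's inequality to a subset of size $\lceil e^{mL}\rceil$. They give $\Xi\gtrsim\sqrt m$, so (10) with $\varepsilon=1$ proves the claim.

Suppose now that $\ln|\mathcal E|\le mL$. By (10) and (8), replacing $\mathcal F$ by $\mathcal E$ and $w^\circ$ by $w$ costs $O(\Delta)$. Given $\omega$, couple the main block sequentially with a block of law $\nu_s$, so that bit $\alpha$ differs with conditional probability $|p_\alpha-q|$. Let $x^*$ be the count vector of the second block, and write
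$$-w=(x^*-x)+R,\qquad R=x-x^*-w.$$
After averaging over $\omega$, both blocks have law $\nu_s$. Lemma 3.5, applied to $\mathcal E$ and $-\mathcal E$, gives
$$\mathbb E\max_{f\in\mathcal E}\langle f,x^*-x\rangle\lesssim\sqrt s\,\big(\Xi+(mL)^{2/3}s^{-1/6}\big)\lesssim\sqrt s\,\Xi+\Delta .$$

The difference of two coupled bits has conditional mean $p_\alpha-q$ and second moment $|p_\alpha-q|$. Apply $e^u\le1+u+u^2$, valid for $|u|\le1$, one bit at a time. For $0<\theta\le1$ this gives
$$\mathbb E\exp\Big(\theta\langle f,R\rangle-\theta^2\sum_\alpha|p_\alpha-q|\Big)\le1 .$$
Sum over $f\in\mathcal E$, and use Jensen's inequality and (6):
$$\mathbb E\max_{f\in\mathcal E}\langle f,R\rangle\le mL/\theta+\theta(2\sqrt{sm}+4m).$$
With $\theta=1/L$, this is $O(\Delta)$. □

#### 3.3.4 Cancelling the drift

The cost of moving the mean of the reserve to $u\in\mathbb R^n$ is
$$G(u)=\min_{Q_j\ll P_j}\Big\{\Big\|u-\sum_j\mathbb E_{Q_j}y_j\Big\|_1+\frac1\beta\sum_j\mathrm{KL}(Q_j\|P_j)\Big\}.$$

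**Lemma 3.9.** $\mathbb E\,G(z)\lesssim\Delta$.

*Proof.* The function $G$ is $1$-Lipschitz in $\ell_1$. By Lemma 3.6(a), it is enough to bound $\mathbb E\,G(\mu-w^\circ)$.

Write the norm as a maximum over $f\in[-1,1]^n$. The objective is convex in $(Q_j)$ and affine in $f$, on compact convex domains, so the minimax theorem applies. The identity $\max_Q\{\mathbb E_Q\phi-\mathrm{KL}(Q\|P)\}=\ln\mathbb E_Pe^\phi$ then gives
$$G(\mu-w^\circ)=\max_{f\in[-1,1]^n}\Big\{\langle f,-w^\circ\rangle-\frac1\beta\sum_j\psi_j(f)\Big\}.$$
Treating $f\in\mathcal F$ and $f\notin\mathcal F$ separately,
$$G(\mu-w^\circ)\le\max_{f\in\mathcal F}\langle f,-w^\circ\rangle+\big(\|w^\circ\|_1-mr^9\big)_+ .$$
Lemma 3.8 bounds the first term. The second is at most $n\|w^\circ\|_2^2/(mr^9)$, which has mean $O(mr^7)$ by (8). □

**Theorem 3.10.** *For $n\ge N\ge3^{16}m$, every automaton with at most $2^m$ states satisfies*
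$$\mathbb E\operatorname{dist}(b,\mathcal C)\lesssim\sqrt{\frac{Nm}{\log(N/m)}} .$$

*Proof.* Given $(\tau,\omega)$, build a new stream in three steps:

1. Draw the main block from $P_0$ and compute $z$.
2. Choose laws $Q_j$ attaining $G(z)$.
3. Draw the reserve blocks independently from the $Q_j$, and let $y$ be their total count vector.

Since $Q_j\ll P_j$, the new stream ends in state $\omega$. Thus $x+y\in\mathcal C$ always.

Each $P_j$ is a conditioning of $\nu_\ell$, so $\mathrm{KL}(Q_j\|\nu_\ell)=\mathrm{KL}(Q_j\|P_j)+\mathrm{KL}(P_j\|\nu_\ell)$. The sum $K$ of these divergences therefore satisfies
$$\mathbb EK\le\beta\,\mathbb EG(z)+Tm\lesssim mr^7 .$$
Apply Lemma 3.4 and (2), conditionally on $(\tau,\omega)$ and the main block, and then average:
$$\mathbb E\,W(y,\mathrm{Poi}(z))\lesssim\sqrt{\ell\,\mathbb EK}+\mathbb EK+1+\mathbb EG(z)\lesssim\Delta .$$
By Lemma 3.6(b) and the triangle inequality, the average of $W(x+y,b)$ over $(\tau,\omega)$ is $O(\Delta)$.

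Finally, $b$ is independent of $(\tau,\omega)$, and $\operatorname{dist}(b,\mathcal C)\le\|b-(x+y)\|_1$ in every coupling. Since $L\asymp\log(N/m)$, the theorem follows. □

## 4 EVALUATION

Our evaluation is analytic. We determine the optimal filter size and compare it with earlier bounds.

### 4.1 Optimal Memory

**Theorem 4.1.** *There are absolute constants $\delta_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, $n\ge N^3$ and $N^{-1/2}\le\delta\le\delta_0$. The least memory of a one-pass $\delta$-filter for multisets of size at most $N$ is*
$$\Theta\big(\delta^2N\log(1/\delta)\big)\text{ bits}.$$
*A constant number of Count-Min rows attains this bound. The lower bound holds even if rejection is required only for disjoint sets of size $\Theta(N)$.*

*Proof. Upper bound.* Take $k=\lceil C\delta^2N\rceil$ for a large constant $C$, and choose $\delta_0$ so that $k\le N$. Reject when $d_{\rm CM}>\delta$. This never rejects a close pair.

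Suppose $d(a,b)\ge1/2$, so that $D\ge S/4$. The vector $x=a-b$ is integral, so $\|x_{\rm tail}\|_2^2\ge\|x_{\rm tail}\|_1$. Since $D\le2N$,
$$\Phi_k(x)\ge\min\big(D/2,\sqrt{kD/2}\big)\ge\tfrac D2\sqrt{k/N}\ge\sqrt C\,\delta S/8 .$$
By Lemma 3.1 and the Paley–Zygmund inequality, $\|Hx\|_1\gtrsim\Phi_k(x)$ with probability bounded below by an absolute constant. For large $C$, this event implies $d_{\rm CM}>\delta$. A constant number of independent rows raises the rejection probability to $2/3$. Each row has at most $\binom{N+k}{k}$ states, so it takes $O(k\log(1/\delta))$ bits.

*Lower bound.* Draw two independent streams as in Section 3.3, each with $N'=\lfloor N/4\rfloor$ slots. The probability that any item occurs twice in the two streams together is at most $2N'^2/n$. Thus, with probability at least $0.9$, they are disjoint sets with sizes in $[N'/2,2N']$. Fix a seed for which this event and rejection occur together with probability at least $0.6$.

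When both occur, $\operatorname{dist}(b,\mathcal C)>\delta|b|$. Otherwise some $a'\in\mathcal C$ would have $|a'|\le2|b|\le N$ and, by (1), $d(a',b)\le\delta$. The filter would then reject this close pair too. Hence $\mathbb E\operatorname{dist}(b,\mathcal C)\ge0.3\,\delta N'$.

Put $u=m/N'$. If $u\ge\min(\delta,3^{-16})$, then $u\gtrsim\delta^2\log(1/\delta)$ already. Otherwise Theorem 3.10 gives $u\gtrsim\delta^2\log(1/u)\ge\delta^2\log(1/\delta)$. □

### 4.2 Comparison with Baselines

| Setting | May reject a close pair | Bits |
|---|---|---|
| Streaming $\ell_1$ sketch [11] | yes | $O(\log(nN))$ |
| Sets of size $\Theta(N)$ held in memory [8] | no | $\Theta(\delta^2N)$ |
| Streaming, lower bound inherited from [8] | no | $\Omega(\delta^2N)$ |
| Streaming, Theorem 4.1 | no | $\Theta(\delta^2N\log(1/\delta))$ |

The gap between stored and streamed inputs already appears on our hard pairs, as the rounding idea of [8] shows. For a set $a$, subtract $|a|/k$ from every counter. The result has expected $\ell_1$ norm at most $\sqrt{kN}$. Round it to multiples of $\varepsilon\sqrt{N/k}$, for a small constant $\varepsilon$.

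With probability at least $1-\varepsilon$, the resulting integer vector has $\ell_1$ norm $O(k)$ and fits in $O(k)$ bits. When it does not, store a flag meaning "accept". Subtracting the rounding error $\varepsilon\sqrt{kN}$ from the computed distance keeps the certificate valid for all multisets. So $O(\delta^2N+\log N)$ bits suffice for these pairs once the stream has ended. Theorem 4.1 shows that the extra bits are needed while the stream is being read, however the counters are organized.

## 5 CONCLUSION

Read as a certificate, the simplest version of SimiSketch is optimal up to constant factors. It matches every linear certifier counter for counter on each randomly renamed pair, and every one-pass filter bit for bit in the worst case. We have not optimized the constants, and our model treats hash functions as free. Whether pair-by-pair optimality extends to nonlinear streaming algorithms remains open.
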